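# Positive-Negative Momentum: A Short Convergence Proof by Damping the Auxiliary Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-Negative Momentum (PNM) keeps separate momentum terms for the odd and even steps of stochastic optimization. Xie et al. (2021) stated an explicit $\mathcal O(1/\sqrt t)$ convergence bound for PNM on smooth nonconvex functions. We give a short, self-contained proof of that bound with the same assumptions, learning rate, and constants. The proof uses one auxiliary sequence and never unrolls the momentum recursion. It adds two inequalities in which the norm of the momentum appears with opposite signs. This also closes a gap in the original proof, whose third lemma is false as stated, and shows that the rate holds without bounded gradients.

## 1. Introduction

Xie et al. (2021) introduced PNM to control stochastic gradient noise. Their convergence theorem says that it retains the $\mathcal O(1/\sqrt t)$ rate of Stochastic Gradient Descent (SGD). This paper simplifies the proof of that theorem.

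**Auxiliary sequences.** Momentum methods are usually analyzed through an extrapolated sequence that takes plain gradient steps. Ghadimi et al. (2015) used this device for Heavy Ball, and Yan et al. (2018) used it for stochastic nonconvex problems. Yu et al. (2019) and Liu et al. (2020) removed the bounded-gradient assumption by controlling the momentum over the whole run. Wang and Yurtsever (2026) covered a wider family of methods. These works concern a one-step momentum recursion, whereas PNM has a two-step recursion.

**The existing proof.** The only proof we know for PNM is the original one, which adapts Yan et al. (2018). It changes variables twice and uses three lemmas. The third expands a recursion into a geometric sum and refers to Yan et al. for the estimate. For PNM, however, each geometric weight multiplies two gradients, and the estimate counts only one. Appendix B gives a counterexample to that lemma. Restoring the missing terms preserves the rate but can enlarge the constant.

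**Contribution.** We extrapolate slightly less than usual and measure all sequences in one averaged norm.

- We prove the convergence theorem with its exact constants, using the descent inequality for smooth functions and elementary inner-product algebra.
- The same proof gives a sharper inequality that does not require bounded gradients.
- For completeness, we also prove the accompanying PAC-Bayesian comparison in a few lines and correct its condition.

Section 2 constructs the auxiliary sequence. Sections 3 and 4 state the convergence and generalization results, and Section 5 concludes. The proofs are in Appendix A.

## 2. Methodology

This section fixes the setting and explains our choice of auxiliary sequence.

**Notation.** Let $f:\mathbb R^n\to\mathbb R$ be the loss and $|\cdot|$ the Euclidean norm. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. The stochastic gradient is $g_k=\nabla f(\theta_k)+\xi_k$, where $\xi_k$ has mean zero given the past and $\mathbb E|\xi_k|^2\le\sigma^2$.

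For sequences of random vectors indexed by $k=0,\dots,t$, define

$$
\langle p,q\rangle=\frac1{t+1}\sum_{k=0}^t\mathbb E[p_k^\top q_k],\qquad \|p\|^2=\langle p,p\rangle .
$$

Then $\|\xi\|\le\sigma$, and $\xi$ is orthogonal to any sequence whose $k$-th term is determined before $\xi_k$ is drawn. For $L$-smooth $f$, all vectors below are square integrable by induction on $k$.

**Positive-Negative Momentum.** Given $\beta_1\in[0,1)$, $\beta_0\ge0$, and a learning rate $\eta>0$, write

$$
\beta=\beta_1^2,\qquad h=\frac{\eta}{\sqrt{(1+\beta_0)^2+\beta_0^2}},\qquad s=Lh,\qquad b=\frac{\beta}{1-\beta},\qquad A=b+\beta_0 .
$$

Stochastic PNM starts at a fixed $\theta_0$ with $m_{-2}=m_{-1}=0$ and iterates

$$
m_k=\beta m_{k-2}+(1-\beta)g_k,\qquad
\theta_{k+1}=\theta_k-h\big[(1+\beta_0)m_k-\beta_0m_{k-1}\big].\tag{1}
$$

Because the momentum starts at zero, the delayed sequences $(m_{k-1})$ and $(m_{k-2})$ have norm at most $\|m\|$.

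**The damped auxiliary sequence.** Define

$$
y_k=\theta_k+h\beta_0m_{k-1}-h(1-s)\,b\,(m_{k-1}+m_{k-2}).\tag{2}
$$

Then $y_0=\theta_0$. Since $b(m_k-m_{k-2})=g_k-m_k$, Equation (1) gives

$$
y_{k+1}-y_k=-h\big[(1-s)g_k+s\,m_k\big]=-h\big[(1-s\beta)g_k+s\beta\,m_{k-2}\big].\tag{3}
$$

**Basic idea.** Without the factor $1-s$, Equation (2) is the sequence $z_k$ of Xie et al. (2021). Its two momentum terms cost a factor of $4$ after squaring. Damping lets us absorb this factor through $4s(1-s)\le1$. It also biases the step in Equation (3), but the bias is small when $\|m\|$ is near its upper bound. The distance from $y$ to $\theta$, in contrast, is small when $\|m\|$ is small. When the two error bounds are added, $\|m\|$ cancels.

The closest precedent we know is the Lyapunov function of Defazio (2020) for conventional Momentum. It combines the losses at the actual and extrapolated iterates with weights that depend on the learning rate. The direction in Equation (3) also has the form of the quasi-hyperbolic update of Ma and Yarats (2019).

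## 3. Convergence Analysis

We now state Theorem 1 of Xie et al. (2021), which is proved in Appendix A.1.

**Theorem 1 (Convergence of Stochastic PNM).** *Let $f\ge f^\star$ be $L$-smooth with $|\nabla f|\le G$ everywhere, and let the noise be as in Section 2. For any $\beta_1\in[0,1)$, $\beta_0\ge0$, and $C>0$, run Equation (1) for $t+1$ iterations with $h=\min\{\frac1{2L},\frac C{\sqrt{t+1}}\}$. Then*

$$
\min_{0\le k\le t}\mathbb E|\nabla f(\theta_k)|^2\le\frac{2(f(\theta_0)-f^\star)}{t+1}\max\Big\{2L,\frac{\sqrt{t+1}}C\Big\}+\frac{C_1}{\sqrt{t+1}},
$$

*where*

$$
C_1=C\,\frac{L(\beta+\beta_0(1-\beta))^2(G^2+\sigma^2)+L(1-\beta)^2\sigma^2}{(1-\beta)^2}=CL\big[A^2(G^2+\sigma^2)+\sigma^2\big].
$$

**A sharper bound.** Put

$$
S=\frac1{t+1}\sum_{k=0}^t\mathbb E|\nabla f(\theta_k)|^2,\qquad D=\frac{2(f(\theta_0)-f^\star)}{h(t+1)} .
$$

For every $0<s\le\frac12$, and with no bound on $\nabla f$, the proof establishes

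$$
S\le D+s\sigma^2+4s^2(1-s)A^2\big(S+(1-\beta)\sigma^2\big).\tag{4}
$$

Thus the momentum contributes only a second-order term in the learning rate. If also $8s^2A^2\le1$, rearranging gives

$$
S\le 2D+2s\sigma^2+8s^2A^2(1-\beta)\sigma^2 .
$$

The learning rate of Theorem 1 meets this condition for all large $t$. Hence the $\mathcal O(1/\sqrt t)$ rate does not require bounded gradients.

## 4. Generalization Analysis

This section is independent of the convergence proof. It concerns Theorem 4 of Xie et al. (2021), whose Gaussian model of the long-time posteriors we take as given.

With batch size $B$, the prior and posteriors in that model are

$$
P=\mathcal N(0,\lambda^{-1}I),\qquad Q_\gamma=\mathcal N\Big(\theta^\star,\frac{\gamma\eta}{2B}I\Big).
$$

SGD corresponds to $\gamma=1$, and PNM to $\gamma=(1+\beta_0)^2+\beta_0^2$. For $N$ samples and confidence $1-\Delta$, the PAC-Bayesian bound being compared is

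$$
U(\gamma)=4\sqrt{\frac{\mathrm{KL}(Q_\gamma\|P)+\ln(2N/\Delta)}N}.
$$

**Theorem 2 (Comparison of the bounds).** *Let $\rho=\eta\lambda/(2B)$. If $\rho<1$, then $U(\gamma)<U(1)$ for $1<\gamma\le1/\rho$. In particular, PNM has the smaller bound for every sufficiently small $\beta_0>0$. If $\rho\ge1$, then $U(\gamma)>U(1)$ for every $\gamma>1$.*

**The original condition.** Xie et al. assume $\eta/(2B\lambda)<1$, because the trace term in their evaluation of the divergence has $\lambda^{-1}$ in place of $\lambda$. For $\lambda\le1$, their condition implies $\rho<1$, so Theorem 2 gives their conclusion. For $\lambda>1$, the correction is necessary, as $\lambda=2$ and $\eta=2B$ show.

## 5. Conclusion

Damping the usual extrapolation by $1-Lh$ reduces the convergence theorem for PNM to the sum of two short inequalities. The published constant is valid over the whole stated parameter range, and the gradient bound is needed only in the final substitution.

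## A. Proofs

### A.1 Proof of Theorem 1

Let $f\ge f^\star$ be $L$-smooth and $0<s\le\frac12$. Write $a_k=\nabla f(\theta_k)$ and $u_k=m_{k-2}$, so that $\|a\|^2=S$ and $\|u\|\le\|m\|$. Set

$$
v=(1-s\beta)a+s\beta u,\qquad K=2s(1-s)A,\qquad M=\sqrt{\|a\|^2+(1-\beta)\sigma^2}.
$$

We bound the two terms on the right of the identity $\|a\|^2+\|v\|^2=2\langle a,v\rangle+\|a-v\|^2$.

**Lemma 1.** $\;2\langle a,v\rangle\le D+s\|v\|^2+(s-s^2\beta)\sigma^2+2K\|v\|\,\|m\|.$

*Proof.* By Equation (3), $y_{k+1}=y_k-hw_k$ with $w=v+(1-s\beta)\xi$. Smoothness gives

$$
f(y_{k+1})\le f(y_k)-h\nabla f(y_k)^\top w_k+\tfrac12Lh^2|w_k|^2 .
$$

Take expectations, average over $k$, and multiply by $2/h$. The noise is orthogonal to $v$ and $\nabla f(y)$, so

$$
2\langle\nabla f(y),v\rangle\le D+s\|v\|^2+s(1-s\beta)^2\sigma^2 .
$$

By Equation (2) and $2(1-s)\ge1$,

$$
\|a-\nabla f(y)\|\le L\|\theta-y\|\le s\big(\beta_0+2(1-s)b\big)\|m\|\le K\|m\| .
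$$

The claim follows from Cauchy–Schwarz and $(1-s\beta)^2\le1-s\beta$. ∎

**Lemma 2.** $\;\|a-v\|^2\le s^2\beta\sigma^2+2K\|v\|\,(M-\|m\|).$

*Proof.* Squaring $m=(1-\beta)a+\beta u+(1-\beta)\xi$ and using orthogonality of the noise gives

$$
\|m\|^2\le(1-\beta)\|a\|^2+\beta\|u\|^2-\beta(1-\beta)\|a-u\|^2+(1-\beta)^2\sigma^2 .
$$

Use $\|u\|\le\|m\|$ and divide by $1-\beta$ to obtain $\|m\|^2+\beta\|a-u\|^2\le M^2$. Hence $\|m\|\le M$, and

$$
\|a-v\|^2=s^2\beta^2\|a-u\|^2\le s^2\beta\sigma^2+s^2\beta\big(\|a\|^2-\|m\|^2\big).
$$

This proves the claim if $\|a\|\le\|m\|$. Otherwise $\|u\|\le\|a\|$, so $\|v\|\ge(1-2s\beta)\|a\|\ge(1-\beta)\|a\|$. Therefore

$$
\beta\big(\|a\|^2-\|m\|^2\big)\le2\beta\|a\|\big(\|a\|-\|m\|\big)\le2b\|v\|\big(M-\|m\|\big),
$$

and the claim follows from $s^2b\le sA\le K$. ∎

*Proof of Theorem 1.* Add the two lemmas. The terms in $\|m\|$ and $s^2\beta\sigma^2$ cancel, leaving

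$$
\|a\|^2\le D+s\sigma^2+2KM\|v\|-(1-s)\|v\|^2\le D+s\sigma^2+\frac{K^2M^2}{1-s}.
$$

This is Equation (4). Since $4s(1-s)\le1$ and $M^2\le G^2+\sigma^2$,

$$
\min_{0\le k\le t}\mathbb E|\nabla f(\theta_k)|^2\le\|a\|^2\le D+s\big[A^2(G^2+\sigma^2)+\sigma^2\big].
$$

Substituting $1/h=\max\{2L,\sqrt{t+1}/C\}$ and $s\le LC/\sqrt{t+1}$ gives the theorem. ∎

### A.2 Proof of Theorem 2

*Proof.* The formula for the divergence between Gaussians gives

$$
\mathrm{KL}(Q_\gamma\|P)=\frac n2\big(\rho\gamma-\ln(\rho\gamma)-1\big)+\frac\lambda2|\theta^\star|^2 .
$$

Thus $U(\gamma)-U(1)$ has the sign of $\rho(\gamma-1)-\ln\gamma$. Both comparisons follow from $(\gamma-1)/\gamma<\ln\gamma<\gamma-1$ for $\gamma>1$. Finally, $\gamma\downarrow1$ as $\beta_0\downarrow0$. ∎

## B. A Counterexample to the Original Lemma

This appendix is not used in the proofs above. In our notation, the auxiliary sequence of Xie et al. (2021) is

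$$
z_k=\theta_k-h\big[(b-\beta_0)m_{k-1}+b\,m_{k-2}\big],
$$

and their Lemma 3 asserts

$$
\mathbb E|\nabla f(z_k)-\nabla f(\theta_k)|^2\le L^2h^2A^2(G^2+\sigma^2).\tag{5}
$$

Take $n=1$ and $f'(\theta)=\min\{1,\max\{0,1+\theta\}\}$. Then $f$ is bounded below, with $L=G=1$. Choose $\sigma=0$, $\beta_0=0$, $\beta_1=\frac12$, $C=1$, and $t=3$, so that $h=\frac12$ and $A=b=\frac13$.

Starting from $\theta_0=\frac34$, we get $m_0=m_1=\frac34$, $\theta_1=\frac38$, $\theta_2=0$, and $z_2=-\frac14$. At $k=2$, the left side of Equation (5) is $\frac1{16}$ and the right side is $\frac1{36}$.

The triangle inequality gives Equation (5) with $|b-\beta_0|+b$ in place of $A$. This coefficient exceeds $A$ whenever $\beta_0<b/2$, a range that includes the default setting $\beta_1=0.9$, $\beta_0=1$. Making only this repair to the original proof therefore does not recover $C_1$.
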